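\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ph}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{When is the discounted IBNR a compound sum?\\
A solvable family of queues between $M/G/\infty$ and $G/M/\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the stationary discounted \emph{Incurred But Not
Reported} (IBNR) amount under renewal arrivals is a compound sum, with a count
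and iid discount factors that do not depend on the claim size distribution. In
queueing terms, we determine when the residual service times in a $GI/G/\infty$
queue are iid and independent of the queue size. Interarrival times and delays
are only assumed to be positive with finite means. For a single type of input,
the property holds in exactly three cases: interarrival times have constant
failure rate up to the largest possible delay; delays are exponential; or delays
lose their memory at the multiples of some time $d$ and the renewal density is
constant between these multiples. For the third family we obtain the stationary
and transient distributions, the covariance of queue size and workload, and a
loss formula that extends both Erlang's and Palm's. With two or more types of
input and independent delays there are two natural versions of the property. The
first case characterizes one of them and the second case characterizes the other.
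\end{abstract}

\section{Introduction and notation}\label{intro}

A claim that has occurred but has not been reported plays the same role as a
customer in an infinite server queue. Under renewal arrivals, the moments of the
discounted total of such claims were studied in \cite{LWX17} and, for several
types of claims, in \cite{W16}. Rabehasaina and Woo \cite{RW18} gave conditions
under which this total, valued at the current time, converges in distribution.
They made the limit explicit in two situations. For Poisson arrivals they found
its moment generating function. For exponential delays they found its moments
and, by differentiating in the force of interest, the covariance of queue size
and workload.

With one type of input, these two situations have a common feature: given the
number of unreported claims, the remaining delays are iid with a fixed
distribution. Frequency and severity can then be treated separately, as in the
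collective risk model. The usual reasons for this are unrelated, namely the order
statistic property of the arrivals in one case and the lack of memory of the
delays in the other. We ask whether the feature occurs in any other model. It
does, and we find all such models. They turn out to be as tractable as the two
classical ones.

The closest earlier results are the following. Compound representations of
time-dependent claim totals under mixed Poisson arrivals appear in \cite{W89},
and Liberman \cite{L85} characterized the Poisson process among renewal processes
by the order statistic property. The binomial moments of the $G/M/\infty$ queue
and Palm's loss formula for renewal arrivals and exponential service are in
Tak\'acs \cite{T62}. For Poisson arrivals and general service, Erlang's loss
formula and the independence of the residual service times are in
\cite{S57,T69}. Bonald \cite{B06} extended Erlang's formula to calls generated by
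Poisson sessions. The delay distributions that we meet below are the
\emph{almost lack of memory} distributions of \cite{CD92,CDK93}. To our
knowledge, neither their combination with piecewise constant renewal densities
nor the converse statements of this paper have appeared before.

We now describe the model of \cite{RW18}, with one type of input until Section
\ref{sec:multi}. Claims occur at the epochs $T_1<T_2<\cdots$ of a renewal process
$\{N_t\}_{t\ge0}$ with $T_0=0$. The generic interarrival time $\tau$ has
distribution $F$. The $i$th claim has size (input) $X_i\ge0$ and delay $L_i$. The
sequences $(X_i)$ and $(L_i)$ are iid, with generic terms $X$ and $L$, and are
independent of each other and of the arrivals. For a force of interest
$\delta\ge0$, put
\[
\tilde Z(t)=\sum_{i=1}^{N_t}X_i\,e^{-\delta(T_i+L_i-t)}\one_{\{T_i+L_i>t\}}.
\]
Throughout the paper we assume that
\[
\tau>0\ \text{ and }\ L>0\ \text{ a.s.},\qquad
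1/\lambda:=\E[\tau]<\infty,\qquad \E[L]<\infty .
\]
In the stationary regime, the ages $S_1<S_2<\cdots$ of past claims form a delayed
renewal process in which $S_1$ has density $\lambda\Pb(\tau>s)$. Let $Q$ be the
number of indices with $L_i>S_i$. Let $R_1,\dots,R_Q$ be the corresponding
\emph{residuals} $L_i-S_i$, listed in uniformly random order. We study
\[
\cZ_\infty(\delta)=\sum_{i=1}^Q X_ie^{-\delta R_i},\qquad
D=\sum_{i=1}^QR_i,\qquad Q(x)=\sum_{i=1}^Q\one_{\{R_i>x\}}.
\]
Here $Q$ is the queue size, $D$ is the workload, and $Q(x)$ counts the present
IBNR claims that are still unreported $x$ time units later.

When $F$ has a density, $\cZ_\infty(\delta)$ is the limit of $\tilde Z(t)$
considered in \cite{RW18}. Indeed, the ages in a bounded window converge in total
variation to their stationary version \cite[Chapters VI and VII]{A03}. Moreover,
the expected number of unreported claims older than $a\ge1$ is at most
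$(1+\E[N_1])\int_{a-1}^\infty\Pb(L>s)ds$, uniformly in $t$.

\medskip
\noindent\textbf{Notation.} We write
\[
\Wb(x)=\Pb(L>x),\qquad H(x)=\int_x^\infty\Wb(s)ds,\qquad
b=\sup\{x:\Wb(x)>0\}\in(0,\infty].
\]
The equilibrium distribution, with density $\Wb/\E[L]$, is denoted by $W_e$. The
renewal function is $m(t)=\E[N_t]$, and $U$ is the measure $dm$ on $(0,\infty)$.
Its Laplace transform is
$\hat U(s)=\E[e^{-s\tau}]/(1-\E[e^{-s\tau}])$. The following three conditions
will be used.
\begin{itemize}
\item[\textbf{(C1)}] For some $u_0\ge0$, $\Pb(\tau>t)=e^{-u_0t}$ for all
$t\in[0,b)$.
\item[\textbf{(C2)}] $L$ is exponential, with some rate $\mu$.
\item[\textbf{(C3)}] For some $d>0$ and $q\in(0,1)$,
\begin{equation}\label{alm}
\Wb(x+d)=q\,\Wb(x),\qquad x\ge0,
\end{equation}
and $U$ has a density that equals a constant $u_l$ on each interval
$(ld,(l+1)d)$, $l\ge0$.
\end{itemize}
If $b=\infty$, then (C1) says that arrivals are Poisson. For $0<a\le\infty$, the
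identity $\Pb(\tau>t)+\int_{(0,t]}\Pb(\tau>t-s)U(ds)=1$, and the fact that $U$ on
$(0,a)$ depends only on $F$ on $(0,a)$, give
\begin{equation}\label{local}
U(dt)=u_0\,dt\ \text{ on }(0,a)\iff \Pb(\tau>t)=e^{-u_0t}\ \text{ for }0\le t<a.
\end{equation}
Under (C3) the sequence $(u_l)$ is bounded, since $m(t+d)-m(t)\le1+m(d)$. We then
put
\[
P(y)=(1-y)\sum_{l\ge0}u_ly^l,\qquad \mu=-d^{-1}\log q,
\]
so that $P(e^{-sd})=s\hat U(s)$. Finally, for $n\ge1$, we define
\begin{equation}\label{kappa}
\kappa_n=\begin{cases}
u_0&\text{under (C1)},\\
n\mu\,\hat U(n\mu)&\text{under (C2)},\\
n\mu\,\hat U(n\mu)=P(q^n)&\text{under (C3)}.
\end{cases}
\end{equation}
These values agree when several conditions hold. Empty products equal $1$.

\medskip
\noindent\textbf{Structure of paper.} Section \ref{sec:char} states the
characterization (Theorem \ref{main}) and gives examples of (C3). Section
\ref{sec:explicit} contains the stationary and transient distributions (Theorems
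\ref{stationary} and \ref{transient}). Section \ref{sec:multi} treats several
types of input (Theorem \ref{multi}), and Section \ref{sec:loss} applies the
method to loss systems (Theorem \ref{loss}). The proofs are collected in Section
\ref{sec:proofs}.

\section{Single input: Characterization of compound sums}\label{sec:char}

We call the model \emph{compound} if, given $Q$, the residuals are iid with a
distribution that does not depend on $Q$. Our main result is the following.

\begin{theorem}\label{main}
Fix $\delta>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are a random integer $M\ge0$ and iid variables $Y_i\in(0,1]$,
independent of $M$, such that for every bounded input distribution
\[
\cZ_\infty(\delta)\stackrel{\mathcal D}{=}\sum_{i=1}^MX_iY_i,
\]
where $(X_i)$ is independent of $M$ and $(Y_i)$.
\item[(ii)] The model is compound.
\item[(iii)] For each $x\ge0$ there is $p(x)\in[0,1]$ such that $Q(x)$ has the
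mixed binomial distribution $\mathrm{Bin}(Q,p(x))$.
\item[(iv)] One of (C1), (C2), (C3) holds.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{proof:main}.\end{proof}

Statement (iii) involves only one-dimensional distributions. Note also that no
density is assumed for $F$ or for $L$: the absolute continuity of $U$ in (C3) is
part of the conclusion.

Relation \eqref{alm} holds exactly when $L$ is distributed as $dK+L'$, where
$\Pb(K=l)=(1-q)q^l$ and $L'$ is independent of $K$ with an \emph{arbitrary}
distribution on $(0,d]$; see \cite{CDK93}. This covers geometric delays and
unbounded delays with a periodic failure rate. It also covers the duration of a
task that is restarted independently whenever an attempt exceeds a timeout $d$.
Informally, (C3) joins the two classical models. As $d\to\infty$ the condition on
the delays disappears and arrivals become Poisson. As $d\to0$ the condition on
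the arrivals disappears and delays become exponential.

\begin{example}[Type II counter]\label{counter}
Let events occur at Poisson rate $\nu$, and let an event open a new claim when no
event took place in the preceding $d$ time units. The claims form a renewal
process, the output of the classical type II counter \cite{T62}. After a claim at
time $0$, an event at time $t$ opens a claim with probability
$e^{-\nu d}\one_{\{t>d\}}$. Hence $u_0=0$ and $u_l=\lambda=\nu e^{-\nu d}$ for
$l\ge1$. With any delay satisfying \eqref{alm}, condition (C3) holds, with
$P(y)=\lambda y$ and $\kappa_n=\lambda q^n$.
\end{example}

There are many other arrival processes of this kind.

\begin{prop}[Prescribed steps]\label{exist}
Let $d>0$ and $v_0,\dots,v_r>0$, and put $v_l=v_r$ for $l>r$. For all small enough
$\varepsilon>0$, there is a distribution $F$ with bounded density and finite mean
whose renewal density equals $\varepsilon v_l$ on $(ld,(l+1)d)$ for every $l\ge0$.
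\end{prop}
\begin{proof}See Section \ref{proof:exist}.\end{proof}

\section{Explicit results: Stationary and transient distributions}
\label{sec:explicit}

All compound models are solved by one formula.

\begin{theorem}[Stationary distribution]\label{stationary}
Suppose that one of (C1), (C2), (C3) holds. Then
\[
G(z)=1+\lambda\sum_{n\ge1}\kappa_1\cdots\kappa_{n-1}\frac{z^n}{n!}
\]
is entire, and $\E[z^Q]=G((z-1)\E[L])$. Given $Q$, the residuals are iid with
distribution $W_e$. In particular, for $s\le0$ and $\delta\ge0$,
\[
\E\big[e^{s\cZ_\infty(\delta)}\big]
=G\left(\int_0^\infty\big(\E[\exp(sXe^{-\delta y})]-1\big)\Wb(y)\,dy\right).
\]
\end{theorem}
\begin{proof}See Section \ref{proof:stationary}.\end{proof}

For Poisson arrivals $G(z)=e^{\lambda z}$, and under (C2) we recover the binomial
moments of \cite[Chapter 3]{T62}. Under (C3), for fixed arrivals, $d$ and $q$, the
distribution of $Q$ depends on $L'$ only through its mean. This is an
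insensitivity property that does not require Poisson arrivals. In Example
\ref{counter},
\[
\E[Q(Q-1)\cdots(Q-n+1)]=(\lambda\E[L])^n\,q^{n(n-1)/2}.
\]

\begin{cor}[Workload]\label{workload}
If one of (C1), (C2), (C3) holds and $\E[L^2]<\infty$, then
\[
\E[D\mid Q]=\frac{\E[L^2]}{2\E[L]}\,Q,\qquad
\mathrm{Cov}[D,Q]=\frac{\lambda\E[L^2]}{2}\Big(1+(\kappa_1-\lambda)\E[L]\Big).
\]
\end{cor}
\begin{proof}
The mean of $W_e$ is $\E[L^2]/(2\E[L])$. Theorem \ref{stationary} gives
$\E[Q]=\lambda\E[L]$ and $\E[Q(Q-1)]=\lambda\kappa_1\E[L]^2$.
\end{proof}

Under (C2) this is the covariance found in \cite[Section 5.2]{RW18}. Under (C3)
the distribution at a finite time is also explicit.

\begin{theorem}[Transient distribution]\label{transient}
Suppose that (C3) holds, and define $c_{n,l}$ by
\[
\sum_{l\ge0}c_{n,l}\,y^l=P(y)P(qy)\cdots P(q^{n-1}y).
\]
For $s\le0$ let $h_s(v)=\E[\exp(sXe^{-\delta(L-v)})-1;\,L>v]$. Then, for all
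$t\ge0$,
\begin{equation}\label{trans}
\E\big[e^{s\tilde Z(t)}\big]=1+\sum_{n\ge1}\frac1{n!}\sum_{0\le l<t/d}c_{n,l}
\left(\int_0^{t-ld}h_s(v)\,dv\right)^n .
\end{equation}
If $t=rd$ for an integer $r\ge1$, then, given the number of unreported claims at
time $t$, their residuals are iid with distribution $W_e$. The $n$th factorial
moment of this number is $\E[L]^n\sum_{l<r}c_{n,l}(1-q^{r-l})^n$.
\end{theorem}
\begin{proof}See Section \ref{proof:transient}.\end{proof}

For Poisson arrivals only $c_{n,0}=\lambda^n$ is nonzero, and \eqref{trans} becomes
the exponential formula of \cite[Section 2]{RW18}. In Example \ref{counter} only
$c_{n,n}=\lambda^nq^{n(n-1)/2}$ is nonzero.

\section{Several types of input}\label{sec:multi}

In the full model of \cite{RW18}, each arrival is a batch with $k$ components. The
$j$th component of batch $i$ has delay $L_{i,j}$. All delays are independent, and
those of type $j$ are distributed as a positive variable $L^{(j)}$ with finite
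mean. We write $\Wb_j$, $H_j$, $b_j$, $Q_j$ and $Q_j(x)$ for the quantities
attached to type $j$. Batch $i$ is \emph{open} if its vector of residuals
$((L_{i,j}-S_i)^+)_{j\le k}$ is nonzero.

There are two natural ways to extend our definition. As before, residuals are
listed in random order.
\begin{itemize}
\item The model is \emph{compound by batches} if, given the number of open
batches, their residual vectors are iid with a fixed distribution.
\item The model is \emph{compound by types} if, given $(Q_1,\dots,Q_k)$, all
positive residuals are independent, with a fixed distribution for each type.
\end{itemize}
The two notions coincide when $k=1$. When $k\ge2$ each of them selects one
classical case, and (C3) contributes nothing further.

\begin{theorem}\label{multi}
Let $k\ge2$.
\begin{itemize}
\item[(a)] The model is compound by batches if and only if (C1) holds with
$b=\max_jb_j$.
\item[(b)] The model is compound by types if and only if every $L^{(j)}$ is
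exponential.
\end{itemize}
\end{theorem}
\begin{proof}See Section \ref{proof:multi}.\end{proof}

\section{Application: Loss systems}\label{sec:loss}

We return to one type of customer and suppose that there are only $c\ge1$ servers.
A customer who finds them all busy is lost. A departure that coincides with an
arrival is processed first. The unordered collection of residual service times
found by successive arrivals is a Markov chain. We say that a distribution on its
state space has \emph{product form} if, given the number of busy servers, the
residuals are iid with distribution $W_e$.

\begin{theorem}\label{loss}
Suppose that (C1) holds with $u_0>0$, or that (C2) or (C3) holds. Put
$\Gamma_n=\kappa_1\cdots\kappa_n\E[L]^n/n!$. The chain has a unique invariant
distribution, and it has product form. Starting from an empty system, the long-run
fraction of lost customers is a.s.
\begin{equation}\label{erlang}
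B_c=\left[\sum_{j=0}^c\binom cj\frac1{\Gamma_j}\right]^{-1}.
\end{equation}
Under the invariant distribution, the $n$th binomial moment of the number of busy
servers is
\begin{equation}\label{An}
A_n=B_c\,\Gamma_n\sum_{j=n}^c\binom cj\frac1{\Gamma_j},\qquad 0\le n\le c.
\end{equation}
Conversely, for arbitrary $F$ and $L$, if the chain has an invariant distribution
of product form for every $c\ge1$, then one of (C1), (C2), (C3) holds.
\end{theorem}
\begin{proof}See Section \ref{proof:loss}.\end{proof}

In the omitted case, (C1) with $u_0=0$, every arrival finds the system empty.
Formula \eqref{erlang} is Erlang's for Poisson arrivals and Palm's under (C2). In
Example \ref{counter} it gives, for every service time distribution satisfying
\eqref{alm},
\[
\frac1{B_c}=\sum_{j=0}^c\frac{c!}{(c-j)!}\,(\lambda\E[L])^{-j}\,q^{-j(j+1)/2}.
\]

\section{Proofs}\label{sec:proofs}

We begin with two lemmas. For a function $J$ on $[0,\infty)$, let
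\[
\cU J(x)=\int_{(0,\infty)}J(x+t)\,U(dt)=\E\Big[\sum_{i\ge1}J(x+T_i)\Big].
\]
For a bounded measurable function $\ph$ on $(0,\infty)$, put
\begin{equation}\label{hH}
h(s)=\E[\ph(L-s);\,L>s],\qquad
H_\ph(x)=\int_x^\infty h(s)ds=\int_0^\infty\ph(y)\Wb(x+y)dy .
\end{equation}
Let $e_n(\ph)=\sum_{i_1<\dots<i_n\le Q}\ph(R_{i_1})\cdots\ph(R_{i_n})$, so that
$\prod_{i\le Q}(1+\ph(R_i))=1+\sum_{n\ge1}e_n(\ph)$.

\begin{lemma}\label{moments}
Let $\beta_0=1$ and $\beta_n=\cU(h\beta_{n-1})$. Then, for $n\ge1$,
\[
\E[e_n(\ph)]=\lambda\int_0^\infty h(s)\beta_{n-1}(s)\,ds .
\]
\end{lemma}
\begin{proof}
Given the ages, the mean of $e_n(\ph)$ is
$\sum_{i_1<\dots<i_n}h(S_{i_1})\cdots h(S_{i_n})$. By induction and regeneration
at $T_{i_1}$,
\[
\beta_n(x)=\E\Big[\sum_{1\le i_1<\dots<i_n}h(x+T_{i_1})\cdots h(x+T_{i_n})\Big].
\]
Regeneration at $S_{i_1}$ and the formula $\E[\sum_ig(S_i)]=\lambda\int_0^\infty g$
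give the result. Fubini's theorem applies because $|h|\le\|\ph\|_\infty\Wb$ and
$\cU\Wb\le(1+m(1))(1+\E[L])$.
\end{proof}

\begin{lemma}\label{key}
Let $J$ be bounded and integrable on $[0,\infty)$, and let $x\ge0$.
\begin{itemize}
\item[(a)] Under (C1), if $J$ vanishes on $[b,\infty)$, then
$\cU J(x)=u_0\int_x^\infty J$.
\item[(b)] Under (C3), if $J(t+d)=yJ(t)$ for all $t\ge0$ and some $y\in(0,1)$, then
$\cU J(x)=P(y)\int_x^\infty J$.
\item[(c)] Under each of (C1), (C2), (C3), for all $\ph$ and $n\ge1$,
\begin{equation}\label{eigen}
\cU\big(hH_\ph^{n-1}\big)=\frac{\kappa_n}{n}\,H_\ph^n .
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{local}. Part (b) follows from
$\int_{ld}^{(l+1)d}J(x+t)dt=(1-y)y^l\int_x^\infty J$. For (c), take
$J=hH_\ph^{n-1}$, so that $\int_x^\infty J=H_\ph(x)^n/n$. Under (C1), apply (a).
Under (C2), $J(t)$ is a multiple of $e^{-n\mu t}$, so
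$\cU J(x)=n\mu\hat U(n\mu)\int_x^\infty J$. Under (C3), relation \eqref{alm} gives
$h(t+d)=qh(t)$ and $H_\ph(t+d)=qH_\ph(t)$, and we apply (b) with $y=q^n$.
\end{proof}

\subsection{Proof of Theorem \ref{stationary}}\label{proof:stationary}

By \eqref{kappa} we have $\kappa_n/n\to0$, so $G$ is entire. From \eqref{eigen} and
Lemma \ref{moments},
\begin{equation}\label{beta}
\beta_n=\frac{\kappa_1\cdots\kappa_n}{n!}H_\ph^n,\qquad
\E[e_n(\ph)]=\lambda\frac{\kappa_1\cdots\kappa_{n-1}}{n!}H_\ph(0)^n .
\end{equation}
The same formula for $|\ph|$ allows us to sum over $n$, which gives
\begin{equation}\label{pgfl}
\E\Big[\prod_{i\le Q}(1+\ph(R_i))\Big]=G(H_\ph(0))
=G\Big(\E[L]\int\ph\,dW_e\Big).
\end{equation}
The choice $\ph\equiv z-1$ gives $\E[z^Q]$. The right-hand side of \eqref{pgfl}
therefore equals $\E[(1+\int\ph\,dW_e)^Q]$, which is the generating functional of
$Q$ iid points with distribution $W_e$. Since the generating functional determines
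the distribution of a finite point process, the statement on the residuals
follows. The last formula is \eqref{pgfl} with
$\ph(y)=\E[\exp(sXe^{-\delta y})]-1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{main}}\label{proof:main}

The main step is a converse to Lemma \ref{key}(c).

\begin{prop}\label{rigid}
Suppose that for every $n\ge1$ there is a constant $\alpha_n$ such that
\begin{equation}\label{hyp}
\cU\big(\Wb H^{n-1}\big)(x)=\alpha_nH(x)^n,\qquad 0\le x<b.
\end{equation}
Then one of (C1), (C2), (C3) holds.
\end{prop}

\begin{proof}
On $[0,b)$ let $\Lambda=-\log(H/H(0))$ and $\rho=\Wb/H$. The function $\Lambda$ is
an increasing homeomorphism from $[0,b)$ onto $[0,\infty)$. Its right derivative
$\rho$ is positive and right-continuous. For $0\le t<b-x$ put
$\Lambda_x(t)=\Lambda(x+t)-\Lambda(x)$.

\emph{Step 1: a measure that does not depend on $x$.} Let $V_x$ be the image under
$\Lambda_x$ of the measure $\rho(x+t)U(dt)$ on $(0,b-x)$. Dividing \eqref{hyp} by
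$H(x)^n$ gives
\[
\int_{(0,\infty)}e^{-n\ell}\,V_x(d\ell)=\alpha_n,\qquad n\ge1.
\]
The image of $e^{-\ell}V_x(d\ell)$ under $\ell\mapsto e^{-\ell}$ is a finite measure
on $(0,1)$, so it is determined by its moments. Hence all the $V_x$ are equal to
one measure $V$.

\emph{Step 2: differentiation.} For $0<t<b$ and $\ell>0$ define, with values in
$[0,\infty]$,
\[
\bar u(t)=\limsup_{\varepsilon\downarrow0}
\frac{U([t,t+\varepsilon))}{\varepsilon},\qquad
\bar v(\ell)=\limsup_{\varepsilon\downarrow0}
\frac{V([\ell,\ell+\varepsilon))}{\varepsilon}.
\]
By the right-continuity of $\rho$, as $\varepsilon\downarrow0$,
\begin{align*}
V\big([\Lambda_x(t),\Lambda_x(t+\varepsilon))\big)
&=(\rho(x+t)+o(1))\,U([t,t+\varepsilon)),\\
\Lambda_x(t+\varepsilon)-\Lambda_x(t)&=(\rho(x+t)+o(1))\,\varepsilon .
\end{align*}
It follows that
\begin{equation}\label{uv}
\bar u(t)=\bar v(\Lambda_x(t))\qquad
\text{for all }x\ge0\text{ and }t>0\text{ with }x+t<b.
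\end{equation}

\emph{Step 3: the density is locally constant away from periods.} Call
$t\in(0,b)$ a \emph{period} if $x\mapsto\Lambda_x(t)$ is constant on $[0,b-t)$.
Suppose that $t$ is not a period. Then there are $x_1,x_2\in[0,b-t)$ and $\ell$
with $\Lambda_{x_1}(t)<\ell<\Lambda_{x_2}(t)$. These conditions persist when $t$ is
replaced by a nearby $t'$. By the intermediate value theorem,
$\Lambda_x(t')=\ell$ for some $x$ between $x_1$ and $x_2$. Then \eqref{uv} gives
$\bar u(t')=\bar v(\ell)$, so $\bar u$ is constant near $t$.

Let $I\subset(0,b)$ be an open interval without periods. By connectedness $\bar u$
is constant on $I$. The constant is finite because $m$ is differentiable almost
everywhere, and so $U$ has no atom in $I$. Thus $m$ is continuous on $I$ and its
upper right Dini derivative has the same finite value at every point of $I$. By
Dini's monotonicity theorem, $m$ is affine on $I$. In other words, $U$ has a
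constant density on $I$.

\emph{Step 4: the set of periods.} If there is no period, Step 3 and \eqref{local}
give (C1). This is always the case when $b<\infty$, because then
$\Lambda_x(t)\to\infty$ as $x\uparrow b-t$.

Suppose now that a period exists, so that $b=\infty$. A number $t>0$ is a period if
and only if $\Lambda(x+t)=\Lambda(x)+\Lambda(t)$ for all $x\ge0$. This is a closed
condition on $t$, and it is equivalent to $\rho(x+t)=\rho(x)$ for all $x\ge0$. The
latter form shows that sums and positive differences of periods are periods. The
periods are therefore the positive elements of a closed subgroup of $\mathbb R$.

If every $t>0$ is a period, then $\rho$ is constant and (C2) holds. Otherwise the
periods are $d,2d,\dots$ for some $d>0$, and $\rho$ is not constant. With
$q=e^{-\Lambda(d)}\in(0,1)$ we have $H(x+d)=qH(x)$, and taking right derivatives
gives \eqref{alm}. By Step 3, $U$ has a constant density on each $(ld,(l+1)d)$.
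Finally, Step 1 gives, for $l\ge1$,
\[
\rho(x)\,U(\{ld\})=\rho(x+ld)\,U(\{ld\})=V(\{\Lambda(ld)\}),\qquad x\ge0.
\]
Since $\rho$ is not constant, $U(\{ld\})=0$. Hence (C3) holds.
\end{proof}

We now prove the theorem. Clearly (ii) implies (i) and (iii), and Theorem
\ref{stationary} shows that (iv) implies (ii).

\medskip
\noindent\textbf{(iii) implies (iv).} Let $\beta_n$ be the functions of Lemma
\ref{moments} for $\ph\equiv1$, that is, for $h=\Wb$. By induction they are
nonincreasing and right-continuous. The choice $\ph=\one_{(x,\infty)}$ shifts both
$h$ and $\beta_n$ by $x$, so
\[
\E\binom{Q(x)}{n+1}=\lambda\int_x^\infty\Wb(s)\beta_n(s)\,ds,\qquad n\ge0 .
\]
By (iii) the left-hand side equals $p(x)^{n+1}\E\binom Q{n+1}$, and the case $n=0$
gives $p(x)=H(x)/H(0)$. Taking right derivatives, we obtain $\beta_n=a_nH^n$ on
$[0,b)$ for some constants $a_n\ge0$, with $a_0=1$. The recursion for $\beta_n$
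then reads
\[
a_nH^n=a_{n-1}\,\cU(\Wb H^{n-1})\quad\text{on }[0,b).
\]
If $U((0,b))=0$, then (C1) holds with $u_0=0$. Otherwise, evaluation at $x=0$ shows
by induction that every $a_n$ is positive. So \eqref{hyp} holds and Proposition
\ref{rigid} applies.

\medskip
\noindent\textbf{(i) implies (ii).} Let $p_0,\dots,p_r\ge0$ and
$\psi(y)=\sum_{j=0}^rp_je^{-jy}$. For small $\varepsilon>0$, let $X$ take the value
$j$ with probability $\varepsilon p_j$, and a value $w$ with the remaining
probability. Evaluate the Laplace transforms of both sides of (i) at $1$, and let
$w\to\infty$. This gives
\[
\E\Big[\varepsilon^Q\prod_{i\le Q}\psi(e^{-\delta R_i})\Big]
=\E\Big[\varepsilon^M\prod_{i\le M}\psi(Y_i)\Big].
\]
Comparing powers of $\varepsilon$, we get, for every $n\ge0$,
\[
\E\Big[\prod_{i\le n}\psi(e^{-\delta R_i});\,Q=n\Big]=\Pb(M=n)\,\E[\psi(Y_1)]^n .
\]
Both sides are polynomials in $p_0,\dots,p_r$, and the residuals are exchangeable
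given $Q$. Comparing coefficients therefore gives, for all integers
$j_1,\dots,j_n\ge0$,
\[
\E\Big[\prod_{i\le n}\exp(-j_ie^{-\delta R_i});\,Q=n\Big]
=\Pb(M=n)\prod_{i\le n}\E[e^{-j_iY_1}] .
\]
By the Stone--Weierstrass theorem, given $Q=n$ the variables $e^{-\delta R_i}$ are
iid copies of $Y_1$. Since $\delta>0$, this is (ii).\hfill$\Box$

\subsection{Proof of Proposition \ref{exist}}\label{proof:exist}

Put $\Delta_l=v_l-v_{l-1}$ with $v_{-1}=0$. Let $A=\sum_{l=0}^r|\Delta_l|$ and
$v_*=\min_lv_l$, so that $v_*\le v_l\le A$. Take $\varepsilon$ so small that
$A(e^{2\varepsilon Ard}-1)<v_*$. Solving on successive intervals of length $d$, we
find a continuous function $g$ with $g(0)=1$ whose right derivative is $-f$, where
\begin{equation}\label{delay}
f(t)=\varepsilon\sum_{0\le l\le\min(r,t/d)}\Delta_l\,g(t-ld).
\end{equation}

We claim that $g>0$ and $0<f/g<2\varepsilon A$ on $[0,\infty)$. If not, by
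right-continuity there is a first time $t_0$ at which this fails. The claim holds
on $[0,t_0)$, so $g(t_0)>0$ and $1\le g(t_0-ld)/g(t_0)\le e^{2\varepsilon Ard}$ for
the indices in \eqref{delay}. Therefore
\[
\big|f(t_0)/g(t_0)-\varepsilon v_{\lfloor t_0/d\rfloor}\big|
\le\varepsilon A(e^{2\varepsilon Ard}-1)<\varepsilon v_* .
\]
So the claim holds at $t_0$, a contradiction.

Thus $f$ is positive and bounded, and $\int f\le1$. Let $\hat f$ be its Laplace
transform. That of $g$ is $(1-\hat f(s))/s$, so \eqref{delay} gives
\[
\frac{\hat f(s)}{1-\hat f(s)}=\frac{\varepsilon}{s}\sum_{l=0}^r\Delta_le^{-sld}.
\]
Letting $s\downarrow0$ shows that $f$ is a probability density with mean
$1/(\varepsilon v_r)$. The left-hand side is then $\hat U(s)$, and the right-hand
side is the Laplace transform of the required step function.\hfill$\Box$

\subsection{Proof of Theorem \ref{transient}}\label{proof:transient}

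Let $e_n(\ph,t)$ be defined like $e_n(\ph)$, using the residuals at time $t$, and
let $u$ be the renewal density. Listing the selected claims by increasing age, and
writing $s_{n+1}=t$, we have
\[
\E[e_n(\ph,t)]=\int_{0<s_1<\dots<s_n<t}\ \prod_{i=1}^nh(s_i)\,u(s_{i+1}-s_i)\,
ds_1\cdots ds_n .
\]
Put $\Delta_l=u_l-u_{l-1}$ with $u_{-1}=0$. Then
$u=\sum_l\Delta_l\one_{(ld,\infty)}$ almost everywhere, and
$P(y)=\sum_l\Delta_ly^l$. Expanding the factors $u$ gives a finite sum over
$(l_1,\dots,l_n)$. Each term is $\prod_i\Delta_{l_i}$ times the integral of
$\prod_ih(s_i)$ over the set where $s_1>0$ and $s_{i+1}-s_i>l_id$ for all $i\le n$.

We remove the imposed gaps, as in the classical computation for hard rods
\cite{T36}. Set $s_i'=s_i-(l_1+\dots+l_{i-1})d$ and $l=\sum_il_i$. The domain
becomes $0<s_1'<\dots<s_n'<t-ld$. Since $h(s+d)=qh(s)$, the integrand becomes
$\prod_iq^{(n-i)l_i}h(s_i')$, which is symmetric in the $s_i'$. The sum of
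$\prod_i\Delta_{l_i}q^{(n-i)l_i}$ over $l_1+\dots+l_n=l$ is $c_{n,l}$. Hence
\begin{equation}\label{ent}
\E[e_n(\ph,t)]=\frac1{n!}\sum_{0\le l<t/d}c_{n,l}
\Big(\int_0^{t-ld}h(v)\,dv\Big)^n .
\end{equation}

We may sum over $n$, because $\sum_n|e_n(\ph,t)|\le(1+\|\ph\|_\infty)^{N_t}$ is
integrable. Indeed, $\Pb(N_t\ge n)\le e^{\theta t}\E[e^{-\theta\tau}]^n$ for every
$\theta>0$. The choice $\ph(y)=\E[\exp(sXe^{-\delta y})]-1$ now gives
\eqref{trans}.

If $t=rd$, the integral in \eqref{ent} equals $(1-q^{r-l})\E[L]\int\ph\,dW_e$. The
generating functional then depends on $\ph$ only through $\int\ph\,dW_e$, and we
conclude as in Section \ref{proof:stationary}. The factorial moments are obtained
with $\ph\equiv1$.\hfill$\Box$

\subsection{Proof of Theorem \ref{multi}}\label{proof:multi}

\noindent\textbf{Part (a).} Suppose that (C1) holds with $b=\max_jb_j$. For a
bounded measurable function $\ph$ of the residual vector, put
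\[
h(s)=\E\Big[\ph\big(((L^{(j)}-s)^+)_{j\le k}\big);\ \max_jL^{(j)}>s\Big].
\]
The proof of Lemma \ref{moments} and Lemma \ref{key}(a) apply unchanged, and show
that the generating functional is $G(\int_0^\infty h)$. As $\int_0^\infty h$ is the
integral of $\ph$ against a fixed finite measure, the argument of Section
\ref{proof:stationary} shows that the model is compound by batches.

Conversely, suppose that the model is compound by batches. Consider the four
single input models with delays
\[
\max_jL^{(j)},\qquad L^{(1)},\qquad L^{(2)},\qquad \min(L^{(1)},L^{(2)}).
\]
In each of them, $Q(x)$ has mean $\lambda H(x)$ and is a binomial thinning of the
number of open batches. So each satisfies (iii) of Theorem \ref{main}, and
$\E\binom{Q(x)}n=\gamma_nH(x)^n$ with constants $\gamma_n$ common to the four
models. By \eqref{beta}, $\gamma_n=\lambda\kappa_1\cdots\kappa_{n-1}/n!$ in each
model. If $\max_jb_j<\infty$, the first model can only satisfy (C1), and we are
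done.

Otherwise we may assume that $b_1=\infty$, and we must show that arrivals are
Poisson. Suppose that they are not. Then each of the four models with an unbounded
delay satisfies (C2) or (C3). Its constants are $\kappa_n=n\mu\hat U(n\mu)>0$,
where $\mu=-\lim_{x\to\infty}x^{-1}\log\Wb(x)\in(0,\infty)$. In particular all
$\gamma_n$ are positive, so the four models have the same $\kappa_n$. Let $\mu_1$
be the decay rate of $L^{(1)}$.

If $b_2<\infty$, the third model satisfies (C1), so $\hat U(n\mu_1)=u_0/(n\mu_1)$
for all $n\ge1$. By the moment argument in Step 1 of Proposition \ref{rigid},
$m(t)=u_0t$. Arrivals are then Poisson, a contradiction.

If $b_2=\infty$, let $\mu_2$ be the decay rate of $L^{(2)}$. The minimum has decay
rate $\mu'=\mu_1+\mu_2$, so $\mu_1\hat U(n\mu_1)=\mu'\hat U(n\mu')$ for all
$n\ge1$. The same argument gives $\mu_1m(t/\mu_1)=\mu'm(t/\mu')$ for all $t$. Thus
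$m(t)/t$ is invariant under the dilation by $\mu'/\mu_1>1$. It tends to $\lambda$
at infinity by the elementary renewal theorem. So $m(t)=\lambda t$, again a
contradiction.

\medskip
\noindent\textbf{Part (b).} Exponential delays are sufficient, by lack of memory.
Conversely, suppose that the model is compound by types. It is enough to show that
$L^{(1)}$ and $L^{(2)}$ are exponential. Each type alone is compound, so it
satisfies one of (C1), (C2), (C3). Let $\kappa_n^{(j)}$ be its constants.

We use a version of Lemma \ref{moments} with two indices. Put $\beta_{0,0}=1$, and
$\beta_{a,n}=0$ if an index is negative. For the other pairs $(a,n)$ put
\begin{align}
J_{a,n}(x,y)&=\Wb_1(x)\beta_{a-1,n}(x,y)+\Wb_2(y)\beta_{a,n-1}(x,y)
+\Wb_1(x)\Wb_2(y)\beta_{a-1,n-1}(x,y),\label{J}\\
\beta_{a,n}(x,y)&=\int_{(0,\infty)}J_{a,n}(x+t,y+t)\,U(dt).\nonumber
\end{align}
In a selection of $a$ claims of type 1 and $n$ claims of type 2, the youngest batch
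involved supplies a claim of type 1, a claim of type 2, or both. These are the
three terms of \eqref{J}. Regeneration at that batch gives
\[
\E\Big[\binom{Q_1(x)}a\binom{Q_2(y)}n\Big]
=\lambda\int_0^\infty J_{a,n}(x+t,y+t)\,dt .
\]
For $a=1$, our hypothesis says that this equals $\lambda C_nH_1(x)H_2(y)^n$ for
some constants $C_n$, with $C_0=1$. From now on functions of type 1 are evaluated
at $x$ and functions of type 2 at $y$. The $J_{a,n}$ are nonincreasing and
right-continuous, so taking right derivatives in the direction $(1,1)$ gives
\begin{equation}\label{J1}
J_{1,n}=C_n\big(\Wb_1H_2^n+nH_1\Wb_2H_2^{n-1}\big).
\end{equation}

For $n=1$, equations \eqref{beta}, \eqref{J} and \eqref{J1} yield
\[
1=\big(C_1-\kappa_1^{(1)}\big)\frac{H_1(x)}{\Wb_1(x)}
+\big(C_1-\kappa_1^{(2)}\big)\frac{H_2(y)}{\Wb_2(y)},\qquad x<b_1,\quad y<b_2 .
\]
Both terms must be constant, and one of them is nonzero. Hence $H_j/\Wb_j$ is
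constant on $[0,b_j)$ for $j=1$ or $j=2$, and that delay is exponential. After
relabelling, $L^{(1)}$ is exponential with rate $\mu_1$, so that $\Wb_1=\mu_1H_1$.

Suppose that $L^{(2)}$ is not exponential. Then type 2 satisfies (C1) or (C3), and
$H_2$ and $\Wb_2$ are linearly independent on $[0,b_2)$. For $n\ge1$, formula
\eqref{J1} shows that Lemma \ref{key}(a) or (b) applies to
$t\mapsto J_{1,n}(x+t,y+t)$. We obtain
\[
\beta_{1,n}=\tilde\kappa_nC_nH_1H_2^n,\qquad
\tilde\kappa_n=\begin{cases}u_0&\text{under (C1)},\\
P(e^{-\mu_1d}q^n)&\text{under (C3)}.\end{cases}
\]
The first formula also holds for $n=0$, with $\tilde\kappa_0=\mu_1\hat U(\mu_1)$.
By \eqref{beta}, $\beta_{0,n}=a_nH_2^n$, where $a_0=1$ and
$na_n=\kappa_n^{(2)}a_{n-1}$. Substituting into \eqref{J} and \eqref{J1} gives
\[
C_n\big(\mu_1H_2+n\Wb_2\big)
=\mu_1a_nH_2+\big(\tilde\kappa_{n-1}C_{n-1}+\mu_1a_{n-1}\big)\Wb_2,\qquad n\ge1 .
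\]
By linear independence, $C_n=a_n$ and $na_n=(\tilde\kappa_{n-1}+\mu_1)a_{n-1}$. So
every $a_n$ is positive, and $\kappa_n^{(2)}=\tilde\kappa_{n-1}+\mu_1$ for all
$n\ge1$. This is impossible, because $\kappa_n^{(2)}$ and $\tilde\kappa_{n-1}$ both
tend to $u_0$.\hfill$\Box$

\subsection{Proof of Theorem \ref{loss}}\label{proof:loss}

We follow the binomial moment method of \cite{T62}, applied here to generating
functionals. Let $\pi_0,\dots,\pi_c$ be real numbers with sum $1$. Let $\pi$ be the
signed measure that gives weight $\pi_j$ to the distribution of $j$ iid residuals
drawn from $W_e$. Put
\[
A_n=\sum_{j\le c}\pi_j\binom jn,\qquad
A_n'=\sum_{j<c}\pi_j\binom jn=A_n-\pi_c\binom cn,\qquad \eta=H_\ph/\E[L].
\]
If $R$ has distribution $W_e$, then $\E[\ph(R-t);R>t]=\eta(t)$ by \eqref{hH}. The
generating functional of $\pi$ is therefore $\sum_j\pi_j(1+\eta(0))^j$. After one
step of the chain it becomes
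\[
\E\Big[\sum_{j\le c}\pi_j(1+\eta(\tau))^j
+h(\tau)\sum_{j<c}\pi_j(1+\eta(\tau))^j\Big].
\]
Compare the terms of degree $n$ in $\ph$. We see that $\pi$ is invariant if and only
if, for all $\ph$,
\begin{equation}\label{inv}
A_n\big(\eta(0)^n-\E[\eta(\tau)^n]\big)
=A_{n-1}'\,\E\big[h(\tau)\eta(\tau)^{n-1}\big],\qquad n=1,\dots,c.
\end{equation}

\noindent\textbf{Direct part.} Put $\sigma_n=\kappa_n\E[L]/n>0$, so that
$\Gamma_n=\sigma_1\cdots\sigma_n$. By \eqref{eigen}, the function $J=h\eta^{n-1}$
satisfies $\cU J=\sigma_n\eta^n$. The renewal equation
$\cU J(0)=\E[J(\tau)+\cU J(\tau)]$ then gives
\[
\E\big[h(\tau)\eta(\tau)^{n-1}\big]=\sigma_n\big(\eta(0)^n-\E[\eta(\tau)^n]\big).
\]
So \eqref{inv} holds as soon as $A_n=\sigma_nA_{n-1}'$. The linear map from
$(\pi_j)$ to $(A_n)$ is triangular and invertible, and we choose the $\pi_j$ so
that \eqref{An} holds. Then $A_0=1$ and $\pi_c=A_c=B_c$, and
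\[
A_{n-1}'=B_c\,\Gamma_{n-1}\sum_{j=n}^c\binom cj\frac1{\Gamma_j}
=\frac{A_n}{\sigma_n}.
\]
Thus $\pi$ is an invariant signed measure of total mass $1$.

It remains to prove positivity and uniqueness. In all three cases
$\Pb(L\le\tau)>0$. This is clear for Poisson arrivals and under (C2). Under (C1)
with $b<\infty$, we have $\Pb(\tau\ge b)=e^{-u_0b}$. Under (C3), we have
$\Pb(L\le d)=1-q$ and, by \eqref{local}, $\Pb(\tau\ge d)=e^{-u_0d}$. From any state,
it therefore has positive probability that each new customer leaves before the
next one arrives, until the initial customers have left. So the empty state is
accessible from every state, and every nonzero finite invariant measure gives it
positive mass.

The positive and negative parts of a finite invariant signed measure are
invariant. Indeed, each is dominated by its image under the transition kernel,
which has the same mass. They are mutually singular, so they cannot both charge
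the empty state, and one of them vanishes. Applied to $\pi$, this shows that $\pi$
is a probability measure. Applied to the difference of two invariant probability
measures, it gives uniqueness. The stationary chain is therefore ergodic. As $\pi$
charges the empty state, the ergodic theorem shows that the fraction of lost
customers, starting from that state, tends a.s. to $\pi_c=B_c$.

\medskip
\noindent\textbf{Converse.} If $\Pb(\tau<b)=0$, then (C1) holds with $u_0=0$.
Assume that $\Pb(\tau<b)>0$. For $\ph\equiv1$, the factors of $A_n$ and $A_{n-1}'$
in \eqref{inv} are then both positive.

Fix $c$ and an invariant distribution of product form, and let $j$ be the largest
index with $\pi_j>0$. If $j<c$, then $A_{j+1}=0$ and $A_j'=\pi_j>0$, which
contradicts \eqref{inv}. So $\pi_c>0$, and \eqref{inv} with $n=c$ gives
$A_{c-1}'>0$. Now take $n=c$ and $\ph=\one_{(x,\infty)}$ in \eqref{inv}. For a
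constant $\alpha_c$ we get
\[
\E\big[(\Wb H^{c-1})(x+\tau)\big]=\alpha_c\big(H(x)^c-\E[H(x+\tau)^c]\big),
\qquad x\ge0 .
\]
Replace $x$ by $x+T_i$, take expectations, and sum over $i\ge0$. The right-hand
side telescopes, and we obtain $\cU(\Wb H^{c-1})=\alpha_cH^c$. Since $c$ is
arbitrary, Proposition \ref{rigid} completes the proof.\hfill$\Box$

\begin{thebibliography}{LWX17}

\bibitem[Asm03]{A03} S. Asmussen. \emph{Applied Probability and Queues}. Second
edition, Springer, 2003.

\bibitem[Bon06]{B06} T. Bonald. The Erlang model with non-Poisson call arrivals.
In \emph{Proceedings of SIGMETRICS/Performance 2006}, 276--286, 2006.

\bibitem[CD92]{CD92} S. Chukova and B. Dimitrov. On distributions having the
almost-lack-of-memory property. \emph{Journal of Applied Probability},
29:691--698, 1992.

\bibitem[CDK93]{CDK93} S. Chukova, B. Dimitrov and Z. Khalil. A characterization
of probability distributions similar to the exponential. \emph{Canadian Journal of
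Statistics}, 21:269--276, 1993.

\bibitem[Lib85]{L85} U. Liberman. An order statistic characterization of the
Poisson renewal process. \emph{Journal of Applied Probability}, 22:717--722, 1985.

\bibitem[LWX17]{LWX17} D. Landriault, G. E. Willmot and D. Xu. Analysis of IBNR
claims in renewal insurance models. \emph{Scandinavian Actuarial Journal},
2017(7):628--650, 2017.

\bibitem[RW18]{RW18} L. Rabehasaina and J.-K. Woo. On a multivariate
renewal-reward process involving time delays and discounting: applications to IBNR
processes and infinite server queues. \emph{Queueing Systems}, 90:307--350, 2018.
arXiv:1611.10202.

\bibitem[Sev57]{S57} B. A. Sevast'yanov. An ergodic theorem for Markov processes
and its application to telephone systems with refusals. \emph{Theory of
Probability and its Applications}, 2:104--112, 1957.

\bibitem[Tak62]{T62} L. Tak\'acs. \emph{Introduction to the Theory of Queues}.
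Oxford University Press, 1962.

\bibitem[Tak69]{T69} L. Tak\'acs. On Erlang's formula. \emph{Annals of
Mathematical Statistics}, 40:71--78, 1969.

\bibitem[Ton36]{T36} L. Tonks. The complete equation of state of one, two and
three-dimensional gases of hard elastic spheres. \emph{Physical Review},
50:955--963, 1936.

\bibitem[Wil89]{W89} G. E. Willmot. The total claims distribution under
inflationary conditions. \emph{Scandinavian Actuarial Journal}, 1989(1):1--12,
1989.

\bibitem[Woo16]{W16} J.-K. Woo. On multivariate discounted compound renewal sums
with time-dependent claims in the presence of reporting/payment delays.
\emph{Insurance: Mathematics and Economics}, 70:354--363, 2016.

\end{thebibliography}
\end{document}
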